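# Exact local minima and error floors of sparse dictionary learning at fixed regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding learns a dictionary by minimizing the average Lasso cost of a set of signals. Because the Lasso shrinks its coefficients, existing guarantees only place a local minimum *near* the generating dictionary, and the error is expected to level off as the number of signals grows. Yet no such floor is visible in the experiments of Jenatton, Gribonval and Bach on Hadamard–Dirac dictionaries. In this paper, we ask which dictionaries have no floor. For noiseless $k$-sparse signals, we show that an incoherent dictionary is learned exactly, for all coefficient distributions, if and only if its atoms are in equilibrium under every $k$-body force. For Bernoulli supports, under a nondegeneracy assumption, the absence of bias is equivalent to a symmetry condition together with uniqueness of the Lasso. Under Gaussian noise, non-uniqueness breaks the symmetry, and we compute the exact exponent of the resulting floor. For Sylvester's Hadamard–Dirac dictionary in dimension $m$, with penalty $\lambda$ and small noise level $\sigma$, the floor exists and has size $\exp(-\Theta(\lambda^2\sqrt m/\sigma^2))$.

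## 1 Introduction

Sparse coding represents signals by a few atoms of a dictionary which is itself fitted to the data. When the atoms are to be interpreted, one needs to know whether the procedure returns the dictionary that generated the signals.

For noiseless signals and $\ell_1$-minimization under equality constraints, the generating dictionary can be exactly a local minimum. Conditions were given by Gribonval and Schnass (2010), Geng et al. (2011) and Wu and Yu (2018). Exact results also hold for two criteria without an $\ell_1$ penalty (Schnass, 2014, 2015). For the first of them, K-SVD, the relevant property is that the dictionary be a tight frame.

Less is known for the penalized criterion used in practice. Jenatton et al. (2012) find a local minimum in a ball around the generating dictionary. Gribonval et al. (2015) obtain a radius of order $\lambda$ without noise, hence exactness in the limit $\lambda\to0$. Dorrell (2026) derives necessary optimality conditions for arbitrary data. To our knowledge, the dictionaries for which the error vanishes at a fixed $\lambda>0$ have not been studied.

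The question comes from Jenatton et al. (2012). Their Section 2.2 takes for granted that regularization displaces the minimum, and their bound contains a term that does not decrease with the sample size. They therefore expect their error curves for Hadamard–Dirac dictionaries to flatten, and they report that this is not observed. We make the following contributions:

– We characterize the incoherent dictionaries that are exact local minima for all $k$-sparse models. The condition becomes strictly stronger with each $k$.

– For Bernoulli supports, we show that the absence of bias forces the dictionary to have symmetries.

– Under Gaussian noise, we determine the error floor of symmetric dictionaries. It is either zero or exponentially small, with an explicit exponent.

## 2 Problem statement

**Notation.** Unmarked norms are Euclidean or Frobenius norms. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are operator norms. The set $\mathcal D$ consists of the $m\times p$ matrices with unit columns, with $m\ge2$. The reference dictionary $D_0=[d_1,\dots,d_p]\in\mathcal D$ has rank $m$ and coherence $\mu_0=\max_{i\ne j}|\langle d_i,d_j\rangle|<1$.

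The *signed atoms* form the set $\mathcal A=\{\pm d_j\}$, and $\Pi_d$ is the projector onto $d^\perp$. An *$\ell$-tuple* is a matrix $T=[t_1,\dots,t_\ell]$ of pairwise non-parallel signed atoms. A set of vectors, or its Gram matrix, is *connected* if the set cannot be split into two nonempty, mutually orthogonal parts.

### 2.1 Background material on sparse coding

For $\lambda>0$ and independent copies $x^1,\dots,x^n$ of a random signal $x$, let
$$f_x(D)=\min_{\alpha\in\mathbb R^p}\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1,\qquad F_n=\frac1n\sum_{i=1}^n f_{x^i},\qquad F=\mathbb E f_x .$$
We use standard facts about the Lasso (see Tibshirani, 2013). A vector $\alpha$ is a solution if and only if its residual $r=x-D\alpha$ satisfies
$$\|D^\top r\|_\infty\le\lambda,\qquad (D^\top r)_j=\lambda\,\mathrm{sign}(\alpha_j)\ \text{ whenever }\alpha_j\neq0. \tag{1}$$
All solutions have the same residual, the projection of $x$ onto $\{r:\|D^\top r\|_\infty\le\lambda\}$. They satisfy $\|r\|\le\|x\|$ and $\|\alpha\|_1\le\|x\|^2/(2\lambda)$. Since (1) passes to limits, $r$ is continuous in $(x,D)$.

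Atom $j$ is *saturated* if $|(D^\top r)_j|=\lambda$. The solution is unique when the saturated atoms are linearly independent. We let $\mathcal N$ be the set of signals whose saturated atoms in $D_0$ are linearly dependent.

### 2.2 Probabilistic models of sparse signals

A *law* is a symmetric probability measure $\nu$ on $\mathbb R$ with bounded support and no mass at zero. We consider two models.

* **$k$-sparse model:** $x=x_0+\varepsilon$ with $x_0=Ta$. Here $T$ is a uniform $k$-tuple, $a\sim\nu^{\otimes k}$ and $\varepsilon\sim N(0,\sigma^2I)$, all independent. The compact support of $x_0$ is denoted $\mathcal X$.
* **Bernoulli model:** $x=D_0a$, where the entries of $a$ are independent with distribution $(1-\theta)\delta_0+\theta\nu$, for some $\theta\in(0,1)$.

In the first model we often assume
$$k\mu_0<\tfrac12\quad\text{and}\quad k\|D_0\|_2^2\le p/4. \tag{A}$$

### 2.3 Main objectives

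Following Jenatton et al. (2012), consider the minimizers of $F_n$ over a small ball $\mathcal B_R=\{D\in\mathcal D:\|D-D_0\|\le R\}$. The function $f_x$ is $\|x\|^3/(2\lambda)$-Lipschitz, so $F_n\to F$ uniformly, almost surely.

If $D_0$ is a strict local minimum of $F$, these minimizers converge to $D_0$. If it is not a local minimum, they stay bounded away from $D_0$, which is an *error floor*. We want to decide which case occurs.

We call $D_0$ *stationary* if all one-sided derivatives of $F$ along $\mathcal D$ are nonnegative at $D_0$. A dictionary that is not stationary has a floor.

### 2.4 Balanced and simplicial dictionaries

**Definition 1.** Let $\mathcal G$ be the group of orthogonal maps preserving $\mathcal A$, and let $\mathcal G_d$ be the stabilizer of $d$. The dictionary $D_0$ is

* *$k$-balanced*, for $k\ge2$, if for every $d\in\mathcal A$ and every real function $\varphi$ of $k\times k$ matrices,
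$$\sum_{t_2,\dots,t_k\in\mathcal A}\varphi\big(\mathrm{Gram}(d,t_2,\dots,t_k)\big)\,t_2\in\mathbb Rd; \tag{2}$$
* *group-balanced* if, for every $d\in\mathcal A$, the group $\mathcal G_d$ fixes only the multiples of $d$;
* *simplicial* if all proper faces of the polytope $\mathrm{conv}\,\mathcal A$ are simplices.

Condition (2) says that no $k$-body force depending only on angles can move an atom along the sphere. The case $k=2$ is due to Leech (1957). Group-balance was defined by Cohn et al. (2010), who proved it strictly stronger than Leech's condition. It implies (2) for every $k$, since the sum is fixed by $\mathcal G_d$.

Being simplicial is the known criterion for the Lasso solution to be unique for every signal (Ewald and Schneider, 2020).

## 3 Main results

**Theorem 1 (Sparse signals).** *Consider the $k$-sparse model with $k\ge2$ and $\sigma=0$, and assume (A). The following are equivalent.*

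*(a) For every law, $D_0$ is a strict local minimum of $F$ for all small enough $\lambda>0$.*

*(b) For every law and every $\lambda>0$, $D_0$ is stationary.*

*(c) $D_0$ is $k$-balanced.*

Thus Lasso shrinkage, as the coefficients vary, detects every imbalance that any $k$-body force can detect. Taking $\varphi(\Gamma)=\Gamma_{12}$ in (2) shows that each atom must be an eigenvector of $D_0D_0^\top$. This is the condition found by Schnass (2014) for K-SVD with one atom per signal. For the Lasso it is not sufficient, as Section 5 shows.

The necessity of (c) uses laws whose smallest coefficients are not large compared with $\lambda$. We do not claim it when attention is restricted to the regime of exact sign recovery.

**Theorem 2 (Bernoulli supports).** *Fix $\theta\in(0,1)$ and $\lambda>0$. Assume that every atom belongs to a facet of $\mathrm{conv}\,\mathcal A$ whose vertex set is connected. In the Bernoulli model, $D_0$ is stationary for every law if and only if it is group-balanced and simplicial.*

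No incoherence is needed here, and $\theta$ may be arbitrarily small. The assumption on facets is used only for the necessity of group-balance. It clearly holds if no two atoms are orthogonal.

It also holds for a union of two or more orthonormal bases with no orthogonal pair across bases. Indeed, a disconnected facet would then be a signed copy of one basis. The sum $v$ of its vertices would satisfy $\|v\|^2=m$ and $\|D_0^\top v\|_\infty\le1$. This forces $|\langle v,d_j\rangle|=1$ in the other bases too, so they also meet the facet, a contradiction.

**Theorem 3 (Gaussian noise).** *Consider the $k$-sparse model with $\sigma>0$.*

*(i) If $D_0$ is not simplicial, it is not stationary, whatever $k$, $\nu$, $\lambda$ and $\sigma$.*

*(ii) Let $D_0$ be group-balanced and satisfy (A). Suppose that $|a_i|\ge\underline\alpha$ almost surely and that $\lambda\le c_0\underline\alpha$, where $c_0>0$ is a universal constant. Fix a small enough $R>0$, and let $D_\sigma$ be any minimizer of $F$ over $\mathcal B_R$. If $D_0$ is simplicial, then $D_\sigma=D_0$ for all small enough $\sigma$. Otherwise,*
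$$\lim_{\sigma\to0}\sigma^2\log\|D_\sigma-D_0\|=-\frac{\rho^2}{2},\qquad\text{where }\rho=\mathrm{dist}(\mathcal X,\mathcal N)\in(0,\infty).$$

The floor in the bound of Jenatton et al. (2012) comes from the probability that the Lasso returns a wrong sign pattern. Theorem 3 shows that, for symmetric dictionaries, these errors cancel. Only the signals whose Lasso solution is not unique displace the minimum.

## 4 Architecture of the proofs

The propositions of this section are proved in Appendix E.

**Derivatives of the cost.** A matrix $W=[w_1,\dots,w_p]$ is *tangent* if $w_j\perp d_j$ for all $j$. Let $D(W)$ be $D_0+W$ with its columns normalized. This is a chart of $\mathcal D$, and $\|D(W)-D_0\|\sim\|W\|$ as $W\to0$.

Let $\mathrm{Sol}(x)$ and $r(x)$ be the solution set and the residual at $D_0$. Danskin's theorem on derivatives of minima, with dominated convergence, gives the one-sided derivative
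$$F'(W)=\mathbb E\min_{\alpha\in\mathrm{Sol}(x)}\big(-r(x)^\top W\alpha\big).$$
Therefore
$$F'(W)+F'(-W)=-\mathbb E\,\mathrm{osc}_x(W),\qquad \mathrm{osc}_x(W)=\max_{\alpha,\alpha'\in\mathrm{Sol}(x)}r(x)^\top W(\alpha-\alpha')\ge0. \tag{3}$$

When the solution is unique, define the *force* on $d=\pm d_j$ by $\psi_d(x)=\pm\alpha_j(x)\,\Pi_d\,r(x)$. Under almost sure uniqueness, stationarity means that $\mathbb E\psi_d(x)=0$ for all $d$. Since $\psi_d(Ux)=U\psi_d(x)$ for $U\in\mathcal G_d$,
$$\mathbb E\psi_d(x)=0\quad\text{if $D_0$ is group-balanced and the distribution of $x$ is $\mathcal G$-invariant.} \tag{4}$$

**Kinks, smoothness and curvature.** The cost has concave kinks near $\mathcal N$ and is smooth away from it.

**Proposition 1.** *The set $\mathcal N$ is closed, and it is empty if and only if $D_0$ is simplicial. Every neighborhood of a point of $\mathcal N$ contains a ball $O$ such that $\inf_{x\in O}\mathrm{osc}_x(W)>0$ for some tangent $W$.*

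**Proposition 2.** *Let $\mathcal K$ be compact and disjoint from $\mathcal N$, or let $\mathcal K=\mathbb R^m$ if $\mathcal N=\emptyset$. On some ball around $0$, the functions $W\mapsto f_x(D(W))$, $x\in\mathcal K$, have $C_1\|x\|^2$-Lipschitz gradients. The constant $C_1$ depends only on $D_0$.*

**Proposition 3.** *Assume (A).*

*(i) If $x=Ta$ for a $k$-tuple $T$, only atoms of $T$ are saturated. In particular $x\notin\mathcal N$, and the coefficients of the solution on $T$ depend only on $T^\top T$, $a$ and $\lambda$.*

*(ii) Suppose that $|a_i|\ge\underline\alpha$ and $\lambda\le c_0\underline\alpha$, and let $\kappa=\frac{k}{8p}\mathbb Ea_1^2$. There is $\eta>0$ such that, for each fixed $\varepsilon$ with $\|\varepsilon\|\le\eta$, the function $W\mapsto\mathbb Ef_{x_0+\varepsilon}(D(W))$ is $\kappa$-strongly convex on $\{\|W\|\le\eta\}$.*

**From all laws to one identity.** Multiplying $x$ and $\lambda$ by $c$ multiplies $f_x$ by $c^2$, so we take $\lambda=1$ in the rest of this section.

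**Proposition 4.** *Suppose $D_0$ is stationary for every law, either in the noiseless $k$-sparse model under (A), or in the Bernoulli model with $D_0$ simplicial. In the second case put $k=p$. Then for all $\ell\le k$, $d\in\mathcal A$ and $a\in\mathbb R^\ell$,*
$$\sum_{\ell\text{-tuples }T}\psi_d(Ta)=0. \tag{5}$$

**Reading the identity along a flag.** The terms of (5) are piecewise quadratic in $a$. The main difficulty is to exclude cancellations between tuples with different Gram matrices. We do so by taking iterated jumps, in the manner of the invariants of polytopes of Hadwiger (1957).

A *flag* is a chain $\mathbb R^N=L_0\supset\dots\supset L_\ell$ of affine subspaces, each a hyperplane of the previous one with a chosen positive side. A convex polyhedron $P$ *carries* the flag if it has faces $P=P^0\supset\dots\supset P^\ell$ with affine hulls $L_0,\dots,L_\ell$. We then let $\chi(P)=\pm1$ be the product over $j$ of the sign of the side of $L_j$ on which $P^{j-1}$ lies.

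For a simplicial dictionary, identify the proper faces of $\mathrm{conv}\,\mathcal A$, including the empty one, with their vertex sets. Put
$$A^*=\{r:\|D_0^\top r\|_\infty\le1,\ \langle t,r\rangle=1\text{ for }t\in A\}.$$
By (1), the *regions* $\mathcal R_S=S^*+\mathrm{cone}(S)$, indexed by faces $S$, tile $\mathbb R^m$, and the solution is affine on each of them. Each region is an orthogonal product. Its faces are therefore the sets $A^*+\mathrm{cone}(B)$ with $B\subset S\subset A$ and $A$ a face. The face *labelled* $(A,B)$ has normal space $\mathrm{span}(A)\cap B^\perp$, of dimension $|A|-|B|$.

On $\mathcal R_\emptyset$ the force is zero. On $\mathcal R_{\{t\}}$ it is zero unless $t=\pm d$, in which case
$$\psi_d(x)=\pm(\langle t,x\rangle-1)\,\Pi_dx. \tag{6}$$

**Proposition 5.** *(i) Suppose that a finite sum $\sum_iq_i\mathbf 1_{P_i}$ vanishes almost everywhere, where the $q_i$ are vector-valued polynomials and the $P_i$ are full-dimensional convex polyhedra. Fix a flag, and suppose that $P_i^\ell=L_\ell$ whenever $P_i$ carries it. Then $\sum\chi(P_i)q_i$, taken over the $P_i$ that carry the flag, is the zero polynomial.*

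*(ii) Let $\{t_1,\dots,t_m\}$ be a facet for a simplicial dictionary, ordered so that each $t_j$ with $j\ge2$ is non-orthogonal to an earlier one. The flag $L_j=\{x:\langle t_i,x\rangle=1,\ i\le j\}$ is carried by exactly two regions, $\mathcal R_\emptyset$ and $\mathcal R_{\{t_1\}}$, with opposite signs $\chi$.*

Any connected set can be ordered as in (ii), starting from any of its elements. Connected tuples are all that we need. For $i\ge2$, let
$$V_i(d,\Gamma)=\sum_{\text{tuples }T:\ t_1=d,\ T^\top T=\Gamma}\Pi_dt_i .$$

**Proposition 6.** *If $D_0$ is $k$-balanced, then $V_i(d,\Gamma)=0$ for all $\Gamma$ of size at most $k$. Conversely, if $V_2(d,\Gamma)=0$ for all $d$ and all connected $\Gamma$ of size between $2$ and $k$, then $D_0$ is $k$-balanced.*

## 5 Examples

A Hadamard–Dirac dictionary is $D_0=[I,H]$, where $H=[h_1,\dots,h_m]$ is orthogonal with entries $\pm1/\sqrt m$. For $m\ge4$, it satisfies (A) when $k<\sqrt m/2$. Sylvester's matrix is $H_{uv}=(-1)^{u\cdot v}/\sqrt m$, with $u,v\in\mathbb F_2^q$ and $m=2^q$.

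**Proposition 7 (The missing floor).** *For $m=2^q\ge16$, Sylvester's Hadamard–Dirac dictionary is group-balanced and not simplicial. In the setting of Theorem 3(ii),*
$$\sqrt m-\tfrac43k\ \le\ \frac{\rho^2}{\lambda^2}\ \le\ \begin{cases}\sqrt m-k&\text{if $q$ is even},\\ 3\sqrt{m/2}&\text{if $q$ is odd}.\end{cases}$$

Without noise, this dictionary is stationary at every $\lambda$ in the $k$-sparse model with $k<\sqrt m/2$. With any Gaussian noise it has a floor, of size $\exp(-\Theta(\lambda^2\sqrt m/\sigma^2))$ as $\sigma\to0$. This offers an explanation for the curves of Jenatton et al. (2012), although their text does not specify which Hadamard matrix is used. The choice matters, but only from sparsity eight on.

**Proposition 8 (Seven versus eight).** *Every Hadamard–Dirac dictionary is $7$-balanced. For every $m=2^q\ge32$, some Hadamard–Dirac dictionary is not $8$-balanced.*

By Theorem 1, in large dimension all these dictionaries are learned exactly from noiseless $7$-sparse signals when $\lambda$ is small. Some of them have a floor for suitable noiseless $8$-sparse signals. Such a threshold can be placed at any level.

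**Proposition 9 (Strict hierarchy).** *For every $k\ge2$, some tight frame satisfies (A) at sparsity $k+1$ and is $k$-balanced but not $(k+1)$-balanced.*

This extends the separation of Cohn et al. (2010) from pair forces to forces of every order.

Finally, consider the $m+1$ vertices of a regular simplex. They are group-balanced and satisfy (A) for $k\le m/4$. Their only linear relation is $\sum_jd_j=0$, so $\mathcal N\neq\emptyset$ exactly when $m+1$ signs can sum to zero. By Theorem 3, this over-complete dictionary is learned exactly under small Gaussian noise when $m$ is even, and never when $m$ is odd.

## 6 Conclusion

At fixed regularization, exact recovery is governed by an equilibrium condition on the atoms. Under Gaussian noise it also requires uniqueness of the Lasso.

Our results are local and asymptotic in $n$, and the exponent of Theorem 3 is a small-noise limit at fixed dimension. We do not know whether the assumption on facets can be removed from Theorem 2. A classification of the incoherent dictionaries that are both group-balanced and simplicial also remains open.

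## A Proof of Theorem 1

Under (A), the Gram matrix $\Gamma$ of a tuple of size at most $k$ satisfies
$$\|\Gamma-I\|_\infty<\tfrac12,\qquad\|\Gamma^{-1}-I\|_\infty<1,\qquad\mathrm{sign}(\Gamma^{-1}s)=s\ \text{ for every vector $s$ of signs }\pm1. \tag{7}$$

**(c) implies (b).** By Proposition 3(i), the solution for $x=Ta$ has coefficients $\beta=\beta(T^\top T,a)$ on $T$. If $t_l=\pm d$, then $\psi_d(Ta)=\pm\beta_l\sum_{i\ne l}(a_i-\beta_i)\Pi_dt_i$. If $\pm d$ is not in $T$, the force is zero. Fix $a$ and sum over the tuples with a given Gram matrix. After reordering positions, we obtain a combination of vectors $V_i(\pm d,\cdot)$, and these vanish by Proposition 6.

**(b) implies (a).** Let $\mathcal E=\{\min_i|a_i|\ge\lambda/c_0\}$. Given $\mathcal E$, the coefficients are independent with a common law, whose second moment is at least that of $\nu$. By Proposition 3(ii), $\mathbb E[f_x\mathbf 1_{\mathcal E}]$ is $\kappa\Pr(\mathcal E)$-strongly convex near $W=0$, with $\kappa$ computed from $\nu$.

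By Proposition 2, the gradient of $\mathbb E[f_x\mathbf 1_{\mathcal E^c}]$ is $C\Pr(\mathcal E^c)$-Lipschitz near $0$, with $C$ independent of $\lambda$. As $\lambda\to0$, $\Pr(\mathcal E^c)\to0$. So for small $\lambda$, $F$ is strongly convex near its stationary point $W=0$.

**(a) implies (b).** The laws on $[-1,1]$ form a complete metric space under total variation. The vector $G(\nu,\lambda)=(\mathbb E\psi_d(x))_d$ is continuous in $\nu$ and polynomial along segments of laws.

By (a), this space is covered by the closed sets $\{\nu:G(\nu,\lambda)=0\text{ for all }\lambda<1/N\}$, $N\ge1$. By Baire's theorem, one of them has an interior point. Following segments from that point shows that this set is the whole space. Rescaling gives (b).

**(b) implies (c).** Take $\lambda=1$. Let $\Gamma$ be the Gram matrix of a connected $\ell$-tuple, with $2\le\ell\le k$. Reorder positions $2,\dots,\ell$ so that each $j\ge2$ has some $i<j$ with $\Gamma_{ij}\ne0$. By Proposition 6, it suffices to show that $V_i(d,\Gamma)=0$ for all $i$.

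Consider in $\mathbb R^\ell$ the flag
$$L_j=\{a:(\Gamma a)_i=1,\ i\le j\},\qquad\text{with normal spaces }N_j=\mathrm{span}(\Gamma e_1,\dots,\Gamma e_j).$$
Each $\ell$-tuple $T$ is a simplicial dictionary of its span. By Proposition 3(i), $\psi_d(Ta)$ is polynomial on the preimages of the regions of $T$ under $a\mapsto Ta$. These preimages depend only on $\Gamma'=T^\top T$.

In these coordinates, the face labelled $(A,B)$ has normal space $T^\top(\mathrm{span}(A)\cap B^\perp)$. If $B=\emptyset$, it is spanned by the columns of $\Gamma'$ indexed by $A$. If $t_i\in B$, all its vectors have zero $i$-th coordinate.

*Claim: if one of these preimages $P$ carries the flag, then $\Gamma'=\Gamma$.*

Write $[j]=\{t_1,\dots,t_j\}$. We first show, by descending induction, that $P^j$ has label $([j],\emptyset)$ for $j\ge1$. The vertex $P^\ell$ equals $\Gamma'^{-1}s$ for a sign vector $s$, and it also equals $\Gamma^{-1}\mathbf 1$. By (7), $s=\mathbf 1$, which settles $j=\ell$.

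Suppose that $P^j$ has the stated label and $j\ge2$. Then $P^{j-1}$ has label $([j],\{t_i\})$ or $([j]\setminus\{t_i\},\emptyset)$, for some $i\le j$.

* In the first case, $\Gamma_{il}=0$ for all $l<j$. This contradicts $\Gamma_{ii}=1$ if $i<j$, and it contradicts our ordering if $i=j$.
* In the second case with $i\ne j$, we have $\Gamma'e_j=\sum_{l<j}c_l\Gamma e_l$ for some $c$. By (7), the $j$-th coordinate gives $\|c\|_\infty\ge2$. A coordinate $l$ maximizing $|c_l|$ then gives $|\Gamma'_{lj}|\ge\|c\|_\infty/2\ge1$, which is false.

This completes the induction, so $\Gamma'e_j\in N_j$ for all $j$. Now suppose that the first $j-1$ columns of $\Gamma$ and $\Gamma'$ agree. Both matrices are symmetric with unit diagonal, so the first $j$ coordinates of $(\Gamma-\Gamma')e_j\in N_j$ vanish. The leading $j\times j$ block of $\Gamma$ is invertible, so this vector is zero. The claim follows.

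Apply Proposition 5(i) to the identity (5). By the claim, only tuples with Gram matrix $\Gamma$ contribute. By Proposition 5(ii), they contribute only through $\mathcal R_\emptyset$ and $\mathcal R_{\{t_1\}}$. Using (6) and pairing $T$ with $-T$, we obtain
$$2\big((\Gamma a)_1-1\big)\sum_{i=2}^\ell a_iV_i(d,\Gamma)=0\qquad\text{for all }a\in\mathbb R^\ell .$$
Hence every $V_i(d,\Gamma)$ vanishes. ∎

## B Proof of Theorem 2

Sufficiency follows from Proposition 1 and (4). Conversely, assume stationarity for every law, and rescale so that $\lambda=1$.

**First step: $D_0$ is simplicial.** Otherwise, take $O$ and $W$ from Proposition 1. If $\nu$ is uniform on a large interval, then $\Pr(x\in O)>0$, and (3) contradicts stationarity. Thus (5) holds for all $\ell\le p$.

**Second step: $D_0$ is a tight frame.** Use (5) with $a=(2,\tau)$ and $\tau$ small. Since $\mu_0<1$, the signal $2t_1+\tau t_2$ lies in $\mathcal R_{\{t_1\}}$. By (6),
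$$0=\sum_{t\in\mathcal A}(1+\tau\langle d,t\rangle)\,\tau\,\Pi_dt=2\tau^2\,\Pi_dD_0D_0^\top d .$$
So every atom is an eigenvector of $D_0D_0^\top$, and non-orthogonal atoms have the same eigenvalue. The vertices of a connected facet span $\mathbb R^m$, so $D_0D_0^\top=\frac pmI$.

Consequently, for every $p$-tuple $T$, the matrix $\frac mpT^\top T$ is the projector onto $(\ker T)^\perp$. Therefore $\ker T=\ker D_0$ if and only if $T=UD_0$ with $U\in\mathcal G$.

**Third step: symmetry.** Order a connected facet containing $d$ as in Proposition 5(ii), with $t_1=d$. Pull its flag back to $\mathbb R^p$ by $a\mapsto D_0a$, so that $L_m$ is a translate of $\ker D_0$.

Consider (5) with $\ell=p$. The term $\psi_d(Ta)$ is polynomial on the polyhedra $T^{-1}(\mathcal R_S)$, whose faces of codimension $m$ are translates of $\ker T$. Hence only the tuples $T=UD_0$ contribute in Proposition 5(i).

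Each $U\in\mathcal G$ permutes the regions, so the sum of these terms is polynomial on each $D_0^{-1}(\mathcal R_S)$. Proposition 5(ii) and (6), with $U$ paired with $-U$, give
$$2(\langle d,x\rangle-1)\,\Pi_d\sum_{U\in\mathcal G_d}Ux=0\qquad\text{for all }x\in\mathbb R^m .$$
The average of $\mathcal G_d$ is the projector onto its fixed space. That space is therefore $\mathbb Rd$. ∎

## C Proof of Theorem 3

Part (i) follows from Proposition 1 and (3), since $x$ has a positive density.

For (ii), set $\rho=\infty$ if $\mathcal N$ is empty. Propositions 1 and 3(i) give $\rho>0$. Take $\eta<\rho$ as in Proposition 3(ii), and take $R$ so small that $\mathcal B_R\subset\{D(W):\|W\|\le\eta\}$. Write $D_\sigma=D(W_\sigma)$.

At $\sigma=0$, strong convexity and (4) make $D_0$ the only minimizer over $\mathcal B_R$. As $\sigma\to0$, $F$ converges uniformly to its noiseless version, because $\|\nabla_xf_x\|=\|r\|\le\|x\|$. Hence $W_\sigma\to0$.

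**Upper bound.** Fix $\rho'\in(\eta,\rho)$, or $\rho'=\infty$ in the simplicial case. Split $F$ into three parts according to the size of the noise.

* The part $\|\varepsilon\|\le\eta$ is $(1-o(1))\kappa$-strongly convex.
* The part $\eta<\|\varepsilon\|\le\rho'$ has an $o(1)$-Lipschitz gradient on a ball independent of $\sigma$, by Proposition 2.
* The part $\|\varepsilon\|>\rho'$ is Lipschitz with constant $b_\sigma=C\,\mathbb E[\|x\|^3\mathbf 1_{\|\varepsilon\|>\rho'}]$.

The event $\{\|\varepsilon\|\le\rho'\}$ is $\mathcal G$-invariant. By (4), the sum of the first two parts has zero gradient at $0$. So for small $\sigma$, on a fixed ball around $0$,
$$F(D(W))-F(D_0)\ge\tfrac\kappa4\|W\|^2-b_\sigma\|W\|. \tag{8}$$
Thus $\|W_\sigma\|\le4b_\sigma/\kappa$. In the simplicial case $b_\sigma=0$, and we are done. Otherwise, Gaussian tails give $\sigma^2\log b_\sigma\to-\rho'^2/2$.

**Lower bound.** Fix $\rho''>\rho$, and choose points of $\mathcal X$ and $\mathcal N$ at distance $\rho$. Proposition 1 provides a unit tangent $W$ and a ball $O$ as close as we wish to the second point. Every neighborhood of the first point has positive probability under $x_0$.

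Bounding the Gaussian density from below in (3), and replacing $W$ by $-W$ if needed, we get for small $\sigma$
$$F'(W)\le-\gamma_\sigma,\qquad\gamma_\sigma=e^{-\rho''^2/(2\sigma^2)} .$$
For each $x$, use the solution attaining the minimum in $F'(W)$ as a candidate at $D(\tau W)$. This gives
$$F(D(\tau W))\le F(D_0)-\tau\gamma_\sigma+C'\tau^2,$$
with $C'$ independent of $\tau,\sigma\in(0,1]$. The choice $\tau=\gamma_\sigma/(2C')$ yields $F(D_\sigma)\le F(D_0)-\gamma_\sigma^2/(4C')$.

Comparing with (8) gives $\|W_\sigma\|\ge\gamma_\sigma^2/(4C'b_\sigma)$. All limit points of $\sigma^2\log\|W_\sigma\|$ therefore lie in $[\rho'^2/2-\rho''^2,\,-\rho'^2/2]$. Let $\rho'$ and $\rho''$ tend to $\rho$. ∎

## D Proofs for the examples

### D.1 Proof of Proposition 7

The modulations $e_u\mapsto(-1)^{u\cdot w}e_u$ permute the $h_v$, and together they fix only $\mathbb Re_0$. The translations $e_u\mapsto e_{u+w}$ and the map $H$ belong to $\mathcal G$, and they generate a group transitive on the atoms up to sign. Hence $D_0$ is group-balanced.

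**Lower bound.** The Gram matrix of $\ell_1$ spikes and $\ell_2$ columns of $H$ satisfies
$$\|\Gamma-I\|_2\le\sqrt{\ell_1\ell_2/m}\le(\ell_1+\ell_2)/(2\sqrt m).$$
So a dependent set has at least $2\sqrt m$ atoms, which is the uncertainty principle of Elad and Bruckstein (2002). If $x_1\in\mathcal N$ has residual $r_1$, then $\|r_1\|^2=\frac12\|D_0^\top r_1\|^2\ge\lambda^2\sqrt m$.

A signal $x_0=Ta\in\mathcal X$ with $s=\mathrm{sign}(a)$ has residual $r_0=\lambda T\Gamma^{-1}s$ (see Appendix E.3). By (7) and $\|\Gamma-I\|_2\le\frac14$,
$$\langle r_1,r_0\rangle\le\lambda^2\|\Gamma^{-1}s\|_1=\lambda^2s^\top\Gamma^{-1}s=\|r_0\|^2\le\tfrac43k\lambda^2 .$$
Projections are $1$-Lipschitz, so
$$\|x_1-x_0\|^2\ge\|r_1-r_0\|^2\ge\|r_1\|^2-\|r_0\|^2\ge\lambda^2(\sqrt m-\tfrac43k).$$

**Upper bound.** For a subspace $\Lambda\subset\mathbb F_2^q$, the vector $\sum_{u\in\Lambda}e_u$ is proportional to $\sum_{v\in\Lambda^\perp}h_v$. So these atoms are dependent, and it suffices to saturate them.

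For even $q$, take $|\Lambda|=\sqrt m$. The residual $r=\lambda\mathbf 1_\Lambda$ is feasible and saturates them. Let $x_0\in\mathcal X$ be a positive combination of the spikes in a set $J\subset\Lambda$. By (1), $x_0+\lambda\mathbf 1_{\Lambda\setminus J}$ has residual $r$, so it belongs to $\mathcal N$.

For odd $q$, take $|\Lambda|=\sqrt{m/2}$, so that $|\Lambda^\perp|=2|\Lambda|\ge8$. Choose signs $s_u$ on $\Lambda$ with zero sum. Put $s'_v=(-1)^{y_1+y_2y_3}$, where $y$ denotes linear coordinates on $\Lambda^\perp$. Both sign vectors sum to zero, and all their character sums have modulus at most $|\Lambda|<\sqrt m$. Hence
$$r=\lambda\sum_{u\in\Lambda}s_ue_u+\lambda\sum_{v\in\Lambda^\perp}s'_vh_v$$
is feasible, saturates these atoms, and has $\|r\|^2=3|\Lambda|\lambda^2$. If $x_0\in\mathcal X$ uses spikes of $\Lambda$ with signs $s_u$, then $x_0+r\in\mathcal N$. ∎

### D.2 Proof of Proposition 8

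**Order seven.** Fix $j\le3$ non-parallel signed atoms of one basis. The $2m$ signed atoms of the other basis are equally distributed among the $2^j$ sign patterns of inner products with them. Indeed, the odd moments of the pattern vanish by symmetry, and its mixed second moments vanish by orthogonality.

Let $\Gamma$ be connected, of size at most $7$. It determines which positions lie in the basis of $t_1=d$, and one of the two bases receives at most three positions. Given $t_2=t$ with $\langle d,t\rangle=\Gamma_{12}$, complete the tuple one position at a time, starting with that basis.

At each step, the constraint is a sign pattern against at most three atoms. We must also exclude the atoms already used, whose patterns are read from $\Gamma$. So the number of completions does not depend on $t$.

The sum of all $t$ with $\langle d,t\rangle=\Gamma_{12}$ is $0$ or $\pm\sqrt m\,d$. Thus $V_2(d,\Gamma)=0$, and Proposition 6 applies.

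**Order eight.** Let $M=\sqrt m\,H$ and
$$\omega(u_1,v_1)=\sum_{u_2,u_3,u_4}\ \sum_{v_2,v_3,v_4}\ \prod_{i,j=1}^4M_{u_iv_j}.$$
Consider the sixteen entries $\Gamma_{ij}$ with $i$ odd and $j$ even. Let $\varphi(\Gamma)$ be $\Gamma_{12}$ times the product of their signs if they all have modulus $1/\sqrt m$, and zero otherwise.

For $d=e_u$, the sum (2) equals $2^7\sum_v\omega(u,v)H_{uv}h_v$, whereas $e_u=\sum_vH_{uv}h_v$. So $8$-balance makes $\omega(u,v)$ independent of $v$, and symmetrically of $u$. It follows that
$$\Omega(u_1)=\sum_v\omega(u_1,v)=\sum_{u_2,u_3,u_4}\Big(\sum_v\prod_{i=1}^4M_{u_iv}\Big)^4$$
is then constant.

Let $\Lambda\subset\mathbb F_2^q$ have dimension two, and put
$$M_{uv}=(-1)^{u\cdot v}\big(1-2\cdot\mathbf 1_\Lambda(u)\mathbf 1_{\Lambda^\perp}(v)\big).$$
This is a switching in the sense of Orrick (2008). It equals Sylvester's sign matrix multiplied by the reflection $I-\frac12\mathbf 1_\Lambda\mathbf 1_\Lambda^\top$, so it is a Hadamard matrix.

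Let $s=u_1+\dots+u_4$. If an even number of the $u_i$ lie in $\Lambda$, the inner sum in $\Omega$ is $m\mathbf 1_{s=0}$. Otherwise its modulus is $\frac m2\mathbf 1_{s\in\Lambda}$.

Pass to the quotient by $\Lambda$, of size $N=m/4$. There are $N^2$ triples of cosets with $s\in\Lambda$. Each contributes $16m^4$ in the even case and $4m^4$ in the odd case. The odd case occurs when exactly one of the four cosets is zero. The number of such triples is $(N-1)(N-2)$ if $u_1\in\Lambda$, and $3(N-2)$ otherwise. These numbers differ for $N\ge8$, so $\Omega$ is not constant. ∎

### D.3 Proof of Proposition 9

We build a symmetric infinite chain and close it with a twist that only long cycles can detect. Let $N=k+1$ and $g=2^q>N^2$. Let $H$ be Sylvester's matrix of order $g$.

**The chain.** Take orthogonal copies $Z_i$ of $\mathbb R^g$, for $i\in\mathbb Z$. *Layer $i$* consists of the vectors $(\pm e_u^{(i)}\pm h_u^{(i+1)})/\sqrt2$, with $u\in\mathbb F_2^q$. The union of the layers is preserved by:

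* shifts in $i$, and the sign change of any single $Z_i$;
* the maps $U_{i,w}$, which translate by $w$ in $Z_i$ and modulate by $w$ in $Z_{i+1}$;
* the reflection sending each $Z_i$ to $Z_{1-i}$ through $H$.

These symmetries act transitively. The vector $y=(e_0^{(0)}+h_0^{(1)})/\sqrt2$ is fixed by the sign changes with $i\ne0,1$, by all $U_{\pm1,w}$, and by the reflection. Together these fix only $\mathbb Ry$.

Now tensor all layers with the vertices $b_0,\dots,b_g$ of a regular simplex in $\mathbb R^g$. The stabilizer of each resulting vector still fixes only its own line. For connected $\Gamma$, the sum $V_2(d,\Gamma)$ in this infinite family is finite and invariant under the stabilizer of $d$. It is therefore zero.

**The twist.** Identify $Z_{i+N}\otimes\mathbb R^g$ with $Z_i\otimes\mathbb R^g$ through the reflection exchanging $b_0$ and $b_1$. Each layer is a tight frame of its two blocks, so we obtain a tight frame in dimension $Ng^2$.

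Let $\beta=1/(2\sqrt g)$. The nonzero inner products between distinct atoms have three different moduli:

* $1/g$ within a layer;
* $\beta$ between adjacent layers, with the same simplex vertex;
* $\beta/g$ between adjacent layers, with different vertices.

Thus (A) holds at sparsity $N$.

A connected tuple of at most $N-1$ atoms meets at most $N$ consecutive blocks, on which the quotient map is an isometry. Such tuples starting at $d$ therefore correspond bijectively to those of the chain starting at a lift of $d$, with the same Gram matrices. By Proposition 6, the frame is $k$-balanced.

Finally, let $\varphi(\Gamma)=\Gamma_{12}$ if $|\Gamma_{12}|=\beta/g$ and $|\Gamma_{23}|=\dots=|\Gamma_{N1}|=\beta$, and let $\varphi=0$ otherwise. Take $d=y'\otimes b_0$ in layer $1$.

A nonzero term of (2) is a closed walk of length $N$. Its lift to the chain moves by one layer at each step, and changes its simplex vertex at the first step only. It must end at a lift of $d$, so the new vertex is $b_1$. Such walks exist, by going once around the cycle.

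The component of (2) in $(Z_1\oplus Z_2)\otimes\mathbb R^g$ thus has the form $z\otimes b_1$. It is nonzero, since its inner product with $d$ is a nonempty sum of terms $\Gamma_{12}^2>0$. So (2) is not a multiple of $d$. ∎

## E Proofs of the technical propositions

### E.1 Proof of Proposition 1

The set $\mathcal N$ is closed because $r$ is continuous. Every feasible $r$ is its own residual. The signed atoms $t$ with $\langle t,r\rangle=\lambda$ are the vertices of a face, and all proper faces arise in this way. These vertices lie in a hyperplane that misses the origin, so they are linearly independent exactly when the face is a simplex.

Let $x\in\mathcal N$ have residual $r$, saturated set $E$ and signs $s_j$. Then $x=r+\sum_{j\in E}\beta_js_jd_j$ with $\beta\ge0$. After an arbitrarily small change of $x$, all $\beta_j$ are positive.

Perturb $\beta$ slightly, and perturb $r$ slightly in directions orthogonal to the atoms of $E$. The resulting signals fill a neighborhood of $x$, and (1) continues to hold.

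Fix a small nonzero $v\in\ker D_0$ supported on $E$. Throughout this neighborhood, adding $v$ to the solution gives another solution. Take $w_j=v_j\Pi_{d_j}r$. Then
$$r^\top Wv=\|v\|^2(\|r\|^2-\lambda^2)>0,$$
because $r$ saturates two non-parallel unit vectors. Continuity gives the ball $O$. ∎

### E.2 Proof of Proposition 2

We first show that, for $x\in\mathcal K$ and $D$ close to $D_0$, the saturated set indexes independent columns of $D_0$. Otherwise, some dependent set $E$ is saturated along a sequence $(x_i,D_i)$ with $D_i\to D_0$.

If $\mathcal K$ is compact, a limit point of the $x_i$ lies in $\mathcal K\cap\mathcal N$. If $\mathcal K=\mathbb R^m$, the residuals are bounded because $D_0$ has rank $m$, and any limit point of them lies in $\mathcal N$. Both cases are excluded.

Let $s$ be the smallest singular value over all independent sets of columns of $D_0$. Shrink the ball so that $\|D-D_0\|\le s/2$. Near any such $D$, continuity of $r$ reduces the Lasso to the columns saturated at $D$.

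The reduced problem is $s^2/4$-strongly convex. Its solution is therefore unique, has norm at most $4\|x\|/s$, and is $C\|x\|$-Lipschitz in $D$, where $C$ depends only on $D_0$.

So $\nabla f_x(D)=-r\alpha^\top$ is bounded and locally Lipschitz, with constants of order $\|x\|^2$. The same Lipschitz bound then holds on the whole ball. Composing with the smooth map $D(\cdot)$ finishes the proof. ∎

### E.3 Proof of Proposition 3

Part (i) is classical (Fuchs, 2005). The residual of the Lasso restricted to $T$ is $r=T\Gamma^{-1}T^\top r$, with $\|T^\top r\|_\infty\le\lambda$. By (7), any other atom $d$ satisfies $|\langle d,r\rangle|\le2k\mu_0\lambda<\lambda$.

For (ii), we use the closed form and the support average of Jenatton et al. (2012). Write $x_0=D_{0,J}a$ for a uniform support $J$, and let $s=\mathrm{sign}(a)$. If $c_0<1/2$, the vector $a-\lambda\Gamma^{-1}s$ has sign $s$ by (7), so it is the solution.

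These sign conditions and the inequalities of (i) are strict. By compactness, they persist for all small $\varepsilon$ and $W$. Hence
$$f_x(D)=\tfrac12\|(I-P_J)x\|^2+\lambda s^\top\Theta D_J^\top x-\tfrac{\lambda^2}2s^\top\Theta s,$$
where $\Theta=(D_J^\top D_J)^{-1}$ and $P_J=D_J\Theta D_J^\top$. This expression is smooth in $(\varepsilon,W)$. It therefore suffices to bound the expected Hessian from below by $2\kappa$ at $\varepsilon=0$, $W=0$.

At $\varepsilon=0$, averaging over $a$ gives
$$\tfrac12\mathbb Ea_1^2\,\|(I-P_J)D_{0,J}\|^2+\lambda\,\mathbb E|a_1|\,\mathrm{tr}(\Theta D_J^\top D_{0,J})-\tfrac{\lambda^2}2\,\mathrm{tr}\,\Theta .$$
Along $D(\tau W)$, the second derivative of the first term at $\tau=0$ is $\mathbb Ea_1^2\,\|(I-P_J)W_J\|^2$. We have $\mathbb E\|W_J\|^2=\frac kp\|W\|^2$. Since $D_0^\top W$ has zero diagonal, (A) gives
$$\mathbb E\|P_JW_J\|^2\le2\,\mathbb E\|D_{0,J}^\top W_J\|^2=2\frac{k(k-1)}{p(p-1)}\|D_0^\top W\|^2\le\frac k{2p}\|W\|^2 .$$
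So the first term contributes at least $4\kappa\|W\|^2$.

The second derivatives of the two traces are sums of a bounded number of traces of products. Each product contains either two factors $W_J$ (possibly transposed) or one factor $\mathrm{Diag}(\|w_j\|^2)_{j\in J}$. Its other factors are bounded in number and have spectral norm at most $2$. Each such trace is thus at most a universal multiple of $\|W_J\|^2$ in modulus.

Since $\lambda^2\le\lambda\,\mathbb E|a_1|\le c_0\,\mathbb Ea_1^2$, these terms contribute at most $2\kappa\|W\|^2$ in modulus when $c_0$ is small enough. ∎

### E.4 Proof of Proposition 4

In both settings, $a\mapsto\psi_d(Ta)$ is continuous. In the sparse model, take nonzero $a_1,\dots,a_k$ and $\nu=\sum_ic_i(\delta_{a_i}+\delta_{-a_i})/2$. Then $\mathbb E\psi_d$ is a homogeneous polynomial of degree $k$ in $c$. It vanishes on the simplex, hence identically. The coefficient of $c_1\cdots c_k$ is a positive multiple of the left side of (5) with $\ell=k$.

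In the Bernoulli model, continuity allows $\nu$ to have mass at zero. The coefficient distribution can then be $c_*\delta_0+\sum_{i=1}^pc_i(\delta_{a_i}+\delta_{-a_i})/2$ for any weights with $c_*>1-\theta$. This is a relatively open part of the simplex, so the same argument applies to the coefficient of $c_1\cdots c_p$.

Continuity extends (5) to all $a$. Setting the last coordinates to zero gives the cases $\ell<k$. ∎

### E.5 Proof of Proposition 5

(i) The facet hyperplanes of the $P_i$ cut space into open chambers. On each chamber, the sum of the relevant $q_i$ vanishes on an open set, so it is the zero polynomial. The identity therefore still holds when the $q_i$ are regarded as constant vectors in the space of polynomials.

At almost every point of $L_1$, the jump of $\mathbf 1_P$ across $L_1$ is $\pm\mathbf 1_{P^1}$ if $P$ has a facet $P^1$ in $L_1$, and zero otherwise. This gives an identity of the same form within $L_1$. After $\ell$ such steps, only the polyhedra that carry the flag remain, with signs $\chi(P_i)$.

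(ii) Let $A_j=\{t_1,\dots,t_j\}$, and let $P$ be a region carrying the flag. The vertex $P^m$ has label $(A_m,\emptyset)$. Suppose that $P^j$ has label $(A_j,\emptyset)$. Then $P^{j-1}$ has label $(A_j\setminus\{t\},\emptyset)$ or $(A_j,\{t\})$ for some $t\in A_j$, and its normal space must be $\mathrm{span}(A_{j-1})$.

The first label forces $t=t_j$. The second forces $t\perp A_{j-1}$, which the ordering excludes unless $j=1$. For $j=1$ both labels occur. They give $\mathcal R_\emptyset$ and $\mathcal R_{\{t_1\}}$, which share the faces $P^1,\dots,P^m$ and lie on opposite sides of $L_1$. ∎

### E.6 Proof of Proposition 6

For the first statement, reorder positions so that $i=2$. Pad the tuple with copies of $d$, and let $\varphi$ be the indicator of the resulting Gram matrix.

For the converse, only finitely many Gram matrices occur in (2). By interpolation, we may take $\varphi(\Gamma)=\prod_{i<j}\Gamma_{ij}^{n_{ij}}$. Join $i$ and $j$ when $n_{ij}>0$. The sum (2) factorizes over the components of this graph, and we consider the factor containing position $2$.

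If its component does not contain position $1$, negating all its atoms shows that the factor is zero.

Otherwise, every nonzero term of the factor has a connected Gram matrix. Group the terms by this matrix, whose entries $\pm1$ record the repeated atoms, and apply $\Pi_d$. Groups with $t_2=\pm d$ give zero. After deleting repetitions, every other group gives a multiple of $V_2(d,\Gamma)$ for a connected $\Gamma$ of size at most $k$, which is zero by assumption. ∎
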